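\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\v{{\bf v}}
\def\d{{\bf d}}\def\g{{\bf g}}\def\h{{\bf h}}\def\a{{\bf a}}
\def\mE{{\mathbb E}}\def\mP{{\mathbb P}}\def\mR{{\mathbb R}}
\def\cT{{\mathcal T}}

\begin{document}

\title{The critical noise of $\ell_0$ sparse-regression ML decoding\\ near the information limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

We consider $\ell_0$ \emph{maximum-likelihood} (ML) decoding of a deterministic, unit norm, $\beta n$-sparse signal from $\alpha n$ iid Gaussian measurements with Gaussian noise of level $\sigma$. Stojnic evaluated the phase transition of this decoder (the aPT curve) numerically. We determine how close the curve can come to the information limit $\alpha=\beta$. Fix $\beta$, let $n\to\infty$, and then let $\alpha\downarrow\beta$. For a class of regular signals that includes the binary and Gaussian ones, the transition occurs at
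\[
\sigma=(1+o(1))\sqrt{(1-\beta)/e}\;e^{-H(\beta)/(\alpha-\beta)},
\]
where $H$ is the binary entropy. Below this level the decoder has the error of an oracle that knows the support. Above it, up to $\sigma=1$, it has the error of least squares on a uniformly random support. The success half is a known union bound. Our main contribution is the matching converse, prefactor included. We also study the decoder that knows the signal's norm. For regular signals and small $\beta$, its exponent lies between $\beta\log(1/\beta)$ and $H(\beta)$. For binary signals with $\beta\geq0.997$, the exponential barrier disappears, and the error is $O(\sigma^{1/3})$ even with only as many measurements as nonzeros. For worst-case signals, the exponent of its noise amplification is $H(\beta)$ at every $\beta$.

\vspace*{0.2in}\noindent{\bf Index Terms: Compressed sensing; Sparse regression; $\ell_0$ norm; ML decoding; Second moment method}.

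\section{Introduction}

Without noise, $k+1$ generic measurements determine a fixed $k$-sparse vector, and a search over all supports finds it. With noise, this search becomes $\ell_0$ ML decoding, also called best subset selection. It is the usual benchmark for faster recovery methods, so its own limits matter.

Stojnic \cite{Sto24} studied these limits through fully lifted random duality theory. For one small noise level he numerically evaluated the aPT curve, which separates the dimensions where the ML error is comparable to the noise from those where it is large. On the good side of the curve he found close agreement with the \emph{ideal} error, which is the error attainable with a known support \cite{Sto20}. His evaluations use the signal's norm and mainly concern binary signals, chosen as the presumed hardest case. For nearly square systems they indicate recovery with no more measurements than nonzeros.

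These findings raise two questions.
\begin{itemize}
\item How close to the information limit can an algorithm that solves the $\ell_0$ ML problem operate?
\item How much of the reported performance is due to knowing the norm, and how much to the binary signal?
\end{itemize}
We answer the first exactly in the low-noise regime, and the second at both ends of the sparsity range and in the worst case. The main task is to prove that some wrong support fits the data better than the true one. Our proofs do not use random duality theory.

\section{Sparse regression setup}

The observations are
\begin{equation}
\y=A\bar\x+\sigma\v,\qquad m/n\to\alpha,\qquad k/n\to\beta\in(0,1),\qquad \gamma\triangleq\alpha-\beta .
\end{equation}
Here $A\in\mR^{m\times n}$ and $\v\in\mR^m$ have independent standard normal entries, and $k\leq m\leq n$. The signal $\bar\x$ is deterministic, has unit Euclidean norm, and has support $T$ of size $k$. We consider two decoders:
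\begin{align}
\textbf{\emph{$\ell_0$ ML:}}\qquad &\hat\x\in\arg\min\{\|\y-A\x\|:\ \|\x\|_0\leq k\},\label{eq:ml}\\
\textbf{\emph{norm-aided $\ell_0$ ML:}}\qquad &\hat\x^\circ\in\arg\min\{\|\y-A\x\|:\ \|\x\|_0\leq k,\ \|\x\|=1\}.\label{eq:mls}
\end{align}
The first is the decoder defined in \cite{Sto24}. The second is its $r_1=1$ version, used there for the evaluations.

A sequence of signals is \emph{regular} if the empirical law of $(\sqrt k\,\bar\x_i)_{i\in T}$ converges weakly to the law of a variable $X$ with
\begin{equation}\label{eq:reg}
\mE X^2=1,\qquad \mP(|X|\leq t)\leq Ct^c\quad\mbox{for some $c,C>0$ and all $t>0$}.
\end{equation}
\emph{Binary} signals, with $|\bar\x_i|=1/\sqrt k$ on $T$, are regular. So are, almost surely, normalized Gaussian ones. Logarithms are natural, $H(p)=-p\log p-(1-p)\log(1-p)$, and
\begin{equation}\label{eq:sc}
\sigma_c\triangleq\sqrt{\frac{1-\beta}{e}}\,e^{-H(\beta)/\gamma},\qquad
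u_\sigma\triangleq1-\beta+\sigma^2,\qquad
r_*\triangleq\sqrt{\frac{u_\sigma}{e}}\,e^{-H(\beta)/\gamma}.
\end{equation}

We always let $n\to\infty$ first, with $\alpha,\beta,\sigma$ fixed. The symbol $o(\cdot)$ and the phrase ``with high probability'' (whp) refer to this limit. The symbol $o_\gamma(1)$ stands for a quantity whose size has a deterministic bound tending to zero as $\gamma\downarrow0$, uniformly over the stated range of $\sigma$. Positive constants $c,C$ may depend on $\beta$ and $X$ unless called absolute. Neither they nor the meaning of ``$\gamma$ small'' depend on $\sigma$.

\subsection{Relation to prior work}

\emph{\textbf{(i)} \underline{Achievability:}} Reeves and Gastpar \cite{RG12} analyzed (\ref{eq:ml}) by a union bound over supports. The success half of Theorem \ref{thm:main} is their argument in substance. Wu and Verd\'u \cite[Theorem 6]{WV12} constructed decoders with Lipschitz constant of order $\gamma^{-1}e^{H(\beta)/\gamma}$, and our Lemma \ref{lem:stab} is a bound of the same kind. Reeves and Donoho \cite{RD13} showed that the minimax noise sensitivity is finite whenever $\alpha>\beta$.

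\emph{\textbf{(ii)} \underline{Converses for all decoders:}} Information-theoretic bounds \cite{RG13} depend on the law of the amplitudes. They cannot locate the low-noise aPT for binary signals, because a decoder that knows the alphabet succeeds at low noise with $\alpha<\beta$.

\emph{\textbf{(iii)} \underline{The optimal residual:}} Gamarnik and Zadik \cite{GZ17} used a conditional second moment to determine the optimal residual up to constant factors, for binary candidate vectors and very sparse signals. See \cite{CSZ24} for a wider sublinear range and \cite{RXZ19} for the related all-or-nothing phenomenon. For real coefficients and linear sparsity there are replica predictions \cite{NOOK16,ONOK18} and the random duality evaluations of \cite{Sto24}. We know of no earlier proof that the union bound gives the critical noise to within a factor $1+o(1)$.

\emph{\textbf{(iv)} \underline{Methods:}} Upgrading a weak second moment bound by concentration is due to Frieze \cite{Fri90}. Centring a second moment at a data-dependent point is the idea of Bolthausen \cite{Bol18} and of Ding and Sun \cite{DS19}, who use message passing iterates. Here the minimum norm interpolator is a good enough centre, and conditioning on it needs only rotational invariance.

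\subsection{Our contributions}

\begin{itemize}
\item We give a general criterion for the existence of sparse vectors with very small residual (Theorem \ref{thm:gen}).
\item For regular signals, fixed $\beta$, $\sigma\leq1$ and $\gamma\downarrow0$, we prove that (\ref{eq:ml}) has its transition at $(1+o_\gamma(1))\sigma_c$. We find the objective, the error and the overlap on both sides (Theorem \ref{thm:main}). To leading order none of them depends on $X$.
\item For regular signals, small $\beta$, $\sigma\leq0.1$ and $\gamma\downarrow0$, knowing the norm lowers the exponent $H(\beta)$ by at most $\beta$ (Theorem \ref{thm:norm}(a)).
\item For binary signals with $\beta\geq0.997$, knowing the norm lowers the noise amplification from exponential in $1/\gamma$ to $O(1/\gamma)$. For worst-case signals it remains $e^{(1+o_\gamma(1))H(\beta)/\gamma}$ at every $\beta$ (Theorem \ref{thm:norm}(b),(c)).
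\end{itemize}

\subsection{Technical preliminaries}

A \emph{support} is a set $S$ of $k$ indices. Put $u_S=\|\bar\x_{S^c}\|^2$ and $\rho_S=|T\setminus S|/k$. Write the least squares solution on $S$ as $\bar\x_S+\h_S$, and let $R_S$ be the norm of its residual. Its squared error is $u_S+\|\h_S\|^2$. The vector $\y-A_S\bar\x_S$ is independent of $A_S$ and has iid $N(0,u_S+\sigma^2)$ entries. Gaussian regression theory therefore gives
\begin{equation}\label{eq:ls}
(R_S,\h_S)\overset{d}{=}\sqrt{u_S+\sigma^2}\,\left(\chi_{m-k},\ \g/\chi_{m-k+1}\right),
\end{equation}
where $\g\sim N(0,I_k)$ and the two $\chi$ variables are independent. Let $\gamma>0$. Chernoff's bound $\mP(\chi_j^2\leq xj)\leq(ex)^{j/2}$ gives
\begin{equation}\label{eq:small}
\mP(R_S^2\leq r^2\gamma n)\leq e^{o(n)}\left(\frac{er^2}{u_S+\sigma^2}\right)^{\gamma n/2}.
\end{equation}
For $\theta\in(0,1)$, $\sigma\leq1$ and large $n$, the usual tail bounds also give
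\begin{equation}\label{eq:typ}
\mP\left(\max\left\{\left|\frac{R_S^2}{(u_S+\sigma^2)\gamma n}-1\right|,\ \left|\frac{\gamma\|\h_S\|^2}{(u_S+\sigma^2)\beta}-1\right|,\ |\bar\x^T\h_S|\right\}>\theta\right)\leq e^{-c\theta^2\gamma n}.
\end{equation}
Call $S$ \emph{near} if $\rho_S\leq\gamma^2$. Call it \emph{$\theta$-generic} if both $\rho_S$ and $u_S$ are within $\theta$ of $1-\beta$.

\begin{lemma}\label{lem:supp}
Fix $\theta\in(0,1)$. Let $\sigma\leq1$, $\gamma$ be small, and $n$ be large.

(a) There are at most $e^{2nH(\gamma^2)}$ near supports. For any signal, whp the event in (\ref{eq:typ}) occurs for none of them.

(b) For a regular signal, every support that is not near has $u_S\geq\gamma^{C}$. At most $e^{n(H(\beta)-c_\theta)}$ supports fail to be $\theta$-generic, where $c_\theta>0$ does not depend on $\gamma$.
\end{lemma}
\begin{proof}
(a) Each of $T\setminus S$ and $S\setminus T$ has at most $\gamma^2n$ elements. Since $H(\gamma^2)/\gamma\to0$, a union bound applies.

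(b) Choose $t$ with $Ct^c=\gamma^2/3$ in (\ref{eq:reg}). A support that is not near misses at least $\gamma^2k/2$ entries of magnitude above $t/\sqrt k$, so $u_S\geq\gamma^2t^2/2$. Next, since $\mE X^2=1$, there is a fixed $L$ such that the entries with $k\bar\x_i^2>L$ have total energy at most $\theta/3$. Take $S$ uniformly at random. Hoeffding's inequality for sampling without replacement, applied to $\rho_S$ and to the energy of the remaining entries, gives the count.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\gamma>0$ and let $\mathcal F$ be a deterministic family of at most $e^{Fn+o(n)}$ supports. Whp every $\x$ that is supported in a member of $\mathcal F$ and has $\|\y-A\x\|\leq\sigma\|\v\|$ satisfies $\|\x-\bar\x\|\leq11\sigma\gamma^{-1}e^{F/\gamma}$.
\end{lemma}
\begin{proof}
The vector $\x-\bar\x$ lies in $E_S=\mR^S+\mR\bar\x$, which has dimension at most $k+1$, and $\|A(\x-\bar\x)\|\leq2\sigma\|\v\|$. An $m\times(k+1)$ standard Gaussian matrix has smallest singular value below $(m-k)/(et\sqrt m)$ with probability at most $t^{-(m-k)}$ \cite[Proposition A.3]{HMT11}. Take $t=2e^{F/\gamma}$ and a union bound, and note that $4e<11$.
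\end{proof}

\subsection{Connection to the minimum norm interpolator}

Let $\alpha<1$ and set
\[
\z=\sqrt n\,A^T(AA^T)^{-1}\y,\qquad K=\mathrm{span}(\bar\x,\z).
\]
Then $\y-A\x/\sqrt n=A(\z-\x)/\sqrt n$ for every $\x$. The next lemma says that, given $\z$, we may treat $A$ as a fresh Gaussian matrix in directions orthogonal to $K$. We write $P_K$ for the projection onto $K$.

\begin{lemma}\label{lem:couple}
(a) On an extended probability space there is a standard Gaussian $G\in\mR^{m\times n}$, independent of $\z$, such that whp
\[
\|A\d\|\leq\|G\d\|+o(\sqrt n)\|\d\|+4\sqrt n\|P_K\d\|\qquad\mbox{for all }\d\in\mR^n .
\]
(b) For a regular signal, the empirical law of $\z$ and its second moment converge in probability to those of
\[
Z=\frac{\alpha}{\sqrt\beta}BX+\sqrt{\alpha(1-\alpha)+\frac{\alpha\sigma^2}{1-\alpha}}\;W,\qquad\mE Z^2=\alpha+\frac{\alpha\sigma^2}{1-\alpha}.
\]
Here $B\sim\mathrm{Bernoulli}(\beta)$, $W\sim N(0,1)$ and $X$ are independent.
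\end{lemma}
\begin{proof}
Write $A=A'O$, where $A'$ is standard Gaussian and $O$ is an independent Haar element of the orthogonal maps fixing $\bar\x$. Then $\y=A'\bar\x+\sigma\v$ and $\z=O^T\z'$, where $\z'$ is computed from $(A',\y)$. Given $(A',\v,\z)$, the map $O$ is uniform on a coset of the group fixing $K$ pointwise. Hence, given $\z$ and the singular values of $A|_{K^\perp}$, the right singular frame of $A|_{K^\perp}$ can be taken to be Haar.

Define $G|_{K^\perp}$ using this same frame, with the ordered singular values and left frame of an independent $m\times(n-2)$ Gaussian matrix. Let $G|_K$ be independent and Gaussian. Then $G$ is standard Gaussian given $\z$.

The $j$th singular value of $A|_{K^\perp}$ is at most that of $A$. By the Marchenko--Pastur law and the convergence of the extreme singular values \cite{BS10}, the latter differs from that of $G|_{K^\perp}$ by $o(\sqrt n)$, uniformly in $j$. This proves (a) on $K^\perp$. The general case follows because whp $\|A\|,\|G\|\leq2\sqrt n$.

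For (b), the row space of $A$ is uniformly random and $\mathrm{tr}(AA^T)^{-1}\to\alpha/(1-\alpha)$. Thus $\bar\x^T\z/\sqrt n\to\alpha$ and $\|\z\|^2/n\to\alpha+\alpha\sigma^2/(1-\alpha)$. The component of $\z$ orthogonal to $\bar\x$ has a uniformly random direction, which gives the claim.
\end{proof}

\section{Utilization of a centred second moment}\label{sec:gen}

In this section $\z\in\mR^n$ is deterministic, and $K\ni\z$ is a deterministic subspace of dimension at most two. Fix $s>0$. Choose probabilities $p_i\in(0,1]$ such that $|\z_i|/p_i$ is uniformly bounded over the indices with $p_i<1$.

A \emph{draw} consists of a random set $S$, containing each $i$ independently with probability $p_i$, and the vector
\begin{equation}\label{eq:draw}
\d_i={\bf 1}_{i\in S}\,(\z_i/p_i+s\g_i)-\z_i,\qquad\g\sim N(0,I_n).
\end{equation}
Thus $\z+\d$ is supported on $S$, and $\mE\d=0$. The zero mean is what allows a second moment ratio of $e^{o(n)}$. This precision matters because the residuals we seek are exponentially small in $1/\gamma$.

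Assume that the following averages over $i$ converge to finite limits:
\[
\overline{p_i}\to b\in(0,\alpha),\quad\overline{H(p_i)}\to\bar H,\quad\overline{\z_i^2}\to Q,\quad\overline{(1-p_i)\z_i^2}\to U>0,\quad\overline{V_i}\to V,
\]
where $V_i=\mE\d_i^2=p_is^2+(1-p_i)\z_i^2/p_i$. Fix $\zeta\in(0,1/8)$, and put $\gamma_b=\alpha-b$ and $w=s^2\zeta^3/(3V)$.

Call a draw \emph{typical} if it satisfies the following, with a fixed tolerance $o(1)$ that tends to zero slowly enough:
\begin{itemize}
\item $|S|/n$, $\|\g_S\|^2/n$, $\|\d\|^2/n$, $\|\z_{S^c}\|^2/n$ and $-\frac1n\log\mP(S)$ are within $o(1)$ of $b$, $b$, $V$, $U$ and $\bar H$, respectively;
\item $\|P_K\d\|=o(\sqrt n)$;
\item for each sign, at most $\zeta n$ indices $i\in S$ have $|\d_i\pm\z_i|\leq s\zeta$.
\end{itemize}
By Chebyshev's inequality a draw is typical whp. For two independent draws, let $t=\d^T\d'/(\|\d\|\|\d'\|)$.

\begin{theorem}\label{thm:gen}
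Suppose there is a set $\cT$ of typical draws, of probability $1-o(1)$, such that for each fixed $\tau\geq0$ with $1-\tau^2\geq w$,
\begin{equation}\label{eq:O}
\mP(\mbox{both draws are in }\cT,\ |t|\geq\tau)\leq e^{o(n)}(1-\tau^2)^{m/2}.
\end{equation}
Let $\eta>0$ satisfy
\begin{equation}\label{eq:C}
\bar H>H(4\zeta)+\frac b2\log\frac{V}{\alpha s^2}+\frac{\gamma_b}2\log\frac{\gamma_b}{e\alpha\eta^2}+\eta^2\Big(1+\frac VU\Big).
\end{equation}
Put $\lambda^2=\eta^2/(1+\eta^2)$ and $N=Q+V(1+\lambda^2b/\gamma_b)$. Then, for a standard Gaussian $G\in\mR^{m\times n}$, whp there is an $\x$ with
\begin{equation}\label{eq:X}
\|\x\|_0\leq(b+o(1))n,\qquad\|\x\|^2=(N+o(1))n,\qquad\|P_K(\x-\z)\|=o(\sqrt n)
\end{equation}
and $\|G(\x-\z)\|^2\leq(\lambda^2V\gamma_b+o(1))n^2$.
\end{theorem}
\begin{proof}
Let $\mathcal E$ be the event that such an $\x$ exists, with deterministic tolerances that tend to zero slowly enough. Define
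\[
\phi(\d)=\exp\left(-\frac{\|G\d\|^2}{2\eta^2\|\d\|^2}\right),\qquad
Y_S=\mP(S)\,\mE_{\g}\big[{\bf 1}_{\cT}\,\phi(\d)\,\big|\,S\big],\qquad
Y={\bf 1}_{\mathcal E}\sum_SY_S{\bf 1}_{Y_S\leq Y_*},
\]
where $Y_*=\lambda^me^{-nH(4\zeta)}$. Gaussian integration gives
\begin{equation}\label{eq:mom}
\mE_G\phi(\d)=\lambda^m,\qquad
\mE_G\phi(\d)\phi(\d')=\lambda^{2m}\left(1-\frac{t^2}{(1+\eta^2)^2}\right)^{-m/2}\leq\lambda^{2m}(1-t^2)^{-m/2}.
\end{equation}

\noindent\underline{\textbf{\emph{(i) First moment.}}} Fix a draw in $\cT$ and tilt the law of $G$ by $\phi(\d)/\lambda^m$. Under the tilt, $G\d\sim N(0,\lambda^2\|\d\|^2I_m)$, and $G$ restricted to $\d^\perp$ is standard and independent of $G\d$. We show that $\mathcal E$ and $Y_S\leq Y_*$ both hold whp under the tilt, uniformly over $\cT$. This gives $\mE Y=(1-o(1))\lambda^m$.

Minimize $\|G(\d+\h)\|$ over $\h\in\mR^S\cap K^\perp\cap\d^\perp$, a space of dimension $(b+o(1))n$. As in (\ref{eq:ls}), whp
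\[
\|G(\d+\h)\|^2=(\lambda^2V\gamma_b+o(1))n^2,\qquad\|\h\|^2=(\lambda^2Vb/\gamma_b+o(1))n .
\]
Since $\h$ is orthogonal to $\z$ and $\d$, the vector $\x=\z+\d+\h$ witnesses $\mathcal E$.

Next we bound $Y_S$. On typical draws with set $S$, the conditional density of the coordinates in $S$ is at most $(2\pi es^2)^{-bn/2}e^{o(n)}$. Extending the integral to all of $\mR^S$ gives
\begin{equation}\label{eq:YS}
Y_S\leq e^{-n\bar H+o(n)}(2\pi es^2)^{-bn/2}\,\frac{(2\pi\eta^2Vn)^{|S|/2}}{\det(G_S^TG_S)^{1/2}}\exp\left(-\frac{R^2}{2\eta^2(V+o(1))n}\right),
\end{equation}
where $R$ is the distance from $G\z_{S^c}$ to the column span of $G_S$.

The space $\mR^S\oplus\mR\z_{S^c}$ contains $\d$. On this space the tilted rows of $G$ are iid with precision matrix $I+\eta^{-2}\d\d^T/\|\d\|^2$. Also $\d^T\z_{S^c}=-\|\z_{S^c}\|^2$. The formula for a Gaussian conditional variance now gives, whp,
\[
R^2=\frac{\chi^2_{m-|S|}}{\|\z_{S^c}\|^{-2}+\eta^{-2}\|\d\|^{-2}}=\frac{\gamma_b\eta^2V+o(1)}{1+\eta^2V/U}\,n^2 .
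\]
The row covariance of $G_S$ has determinant in $[\lambda^2,1]$. By Bartlett's decomposition, whp
\[
\log\det(G_S^TG_S)=\sum_{j=0}^{|S|-1}\log(m-j)+o(n)=|S|\log n+n(\alpha\log\alpha-\gamma_b\log\gamma_b-b)+o(n).
\]
Substituting both estimates into (\ref{eq:YS}) yields
\[
\frac1n\log\frac{Y_S}{\lambda^m}\leq-\bar H+\frac b2\log\frac V{\alpha s^2}+\frac{\gamma_b}2\log\frac{\gamma_b}{\alpha\eta^2}-\frac{\gamma_b/2}{1+\eta^2V/U}+\frac\alpha2\log(1+\eta^2)+o(1).
\]
By (\ref{eq:C}) the right side is less than $-H(4\zeta)$, as required.

\medskip
\noindent\underline{\textbf{\emph{(ii) Second moment.}}} Write $Y^2$ as an integral over two draws. First take the pairs with $1-t^2\geq w$. Split the range of $|t|$ into intervals of length $\epsilon$ and apply (\ref{eq:O}) and (\ref{eq:mom}) on each. Letting $\epsilon\to0$ shows that these pairs contribute at most $\lambda^{2m}e^{o(n)}$ to $\mE Y^2$.

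If $1-t^2<w$, then $\|\d-\mathrm{sign}(t)\d'\|^2\leq3Vwn=s^2\zeta^3n$. So at most $\zeta n$ coordinates of this difference exceed $s\zeta$ in magnitude. On $S\setminus S'$ its coordinates are $\d_i+\mathrm{sign}(t)\z_i$, and typicality gives $|S\setminus S'|\leq2\zeta n$. Likewise $|S'\setminus S|\leq2\zeta n$. Given $S$, there are at most $e^{nH(4\zeta)}$ such sets $S'$. These pairs therefore contribute at most
\[
e^{nH(4\zeta)}Y_*\sum_S\mE Y_S\leq\lambda^{2m}.
\]
By Cauchy--Schwarz, $\mP(\mathcal E)\geq(\mE Y)^2/\mE Y^2\geq e^{-o(n)}$.

\medskip
\noindent\underline{\textbf{\emph{(iii) Concentration.}}} The infimum of $\|G(\x-\z)\|/n$ over the deterministic set (\ref{eq:X}) is $O(n^{-1/2})$-Lipschitz in the Frobenius norm of $G$. By Gaussian concentration, any fixed deviation from its median has probability $e^{-\Omega(n)}$. Step (ii) then forces the median to be at most $\lambda\sqrt{V\gamma_b}+o(1)$. Concentration about the median completes the proof.
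\end{proof}

\noindent\textbf{Remark 1 (checking (\ref{eq:O})).} For typical draws, $\pm t\geq\tau$ implies $\|\d'\mp\tau\d\|^2\leq(V(1-\tau^2)+o(1))n$. The coordinates outside $S'$ contribute $D=\sum_{i\notin S'}(\z_i\pm\tau\d_i)^2$ to the left side. A ball of radius $r$ in $\mR^j$ has volume at most $(2\pi er^2/j)^{j/2}$. With the density bound used above, this gives
\begin{equation}\label{eq:ball}
\mP(\mbox{both typical},\ \pm t\geq\tau\mid S,\d,S')\leq e^{o(n)}\left(\frac{(V(1-\tau^2)-D/n+o(1))_+}{bs^2}\right)^{|S'|/2}.
\end{equation}
Below we take $\zeta=\gamma^2$ and $b=\beta-\gamma^3$, and we have $w\geq c\gamma^6$. Then $w^{-\gamma_bn/2}\leq e^{o_\gamma(1)n}$. So for small $\gamma$, (\ref{eq:O}) holds at every $\tau$ for which its left side is at most $e^{-cn}(1-\tau^2)^{bn/2}$, with $c>0$ independent of $\gamma$ and $\tau$.

\medskip
\noindent\textbf{Remark 2 (returning to $A$).} Take $\z$ and $K$ as in Lemma \ref{lem:couple}, with $p_i$ a piecewise continuous function of $\z_i$. The averages above then converge to expectations over $Z$. Apply Theorem \ref{thm:gen} conditionally on $\z$, along subsequences where this convergence is almost sure. Rescale $\x/\sqrt n$ by a factor $1+o(1)$. If $b<\beta$, Lemma \ref{lem:couple}(a) gives whp a vector $\tilde\x$ with
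\begin{equation}\label{eq:back}
\|\tilde\x\|_0\leq k,\qquad\|\tilde\x\|^2=N,\qquad\|\y-A\tilde\x\|^2\leq(\eta^2V\gamma_b+o(1))n .
\end{equation}

\section{Concrete implementation}

\subsection{Wrong supports that fit the data}

\begin{corollary}\label{cor:free}
Let the signal be regular, $0<\sigma\leq1$, and $\gamma$ be small. Prescribe any $N_0=(1+o_\gamma(1))\beta u_\sigma/\gamma$. Whp there is a $k$-sparse $\tilde\x$ with $\|\tilde\x\|^2=N_0$ and $\|\y-A\tilde\x\|^2\leq(1+o_\gamma(1))r_*^2\gamma n$.
\end{corollary}
\begin{proof}
\emph{Parameters.} Take $\zeta=\gamma^2$ and $b=\beta-\gamma^3$. Let $f=\mP(|Z|>\gamma^{-1/2})$. Set $p_i=1$ if $|\z_i|>\gamma^{-1/2}$, and $p_i=p\triangleq(b-f)/(1-f)$ otherwise. The variables $Z^2$ are uniformly integrable as $\gamma$ and $\sigma$ vary, so $f=o_\gamma(1)\gamma$. Since $\mE Z^2=\beta u_\sigma/(1-\beta)+o_\gamma(1)$, we obtain
\[
\bar H=(1-f)H(p)=H(\beta)+o_\gamma(1)\gamma,\qquad U=\beta u_\sigma+o_\gamma(1),\qquad V=bs^2+u_\sigma+o_\gamma(1).
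\]
Given $\eta\leq\gamma^2$, choose $s$ so that $N=N_0$. This equation is affine in $s^2$. Uniformly in $\eta$ it gives $s^2=(1+o_\gamma(1))u_\sigma/\gamma$, and hence $V/s^2=\alpha+o_\gamma(1)\gamma$. Condition (\ref{eq:C}) becomes
\[
H(\beta)>\frac{\gamma_b}2\log\frac{\gamma_b}{e\alpha\eta^2}+o_\gamma(1)\gamma .
\]
Because $1/\gamma_b=1/\gamma-O(\gamma)$, it holds for some $\eta^2=(1+o_\gamma(1))\frac{\gamma}{e\alpha}e^{-2H(\beta)/\gamma}$. For this choice $\eta^2V\gamma_b=(1+o_\gamma(1))r_*^2\gamma$. By (\ref{eq:back}) it remains to check (\ref{eq:O}).

To do so, rescale so that $s=1$. Then $V=\beta+O(\gamma)$, $\overline{\z_i^2}=O(\gamma)$, and $|\z_i|\leq C_0=C_0(\beta)$ whenever $p_i<1$.

\emph{Small $\tau$.} The $\d_i$ are centred and uniformly sub-Gaussian. Hence $\log\mE e^{\vartheta\d_i\d_i'}\leq\vartheta^2V_i^2/2+C|\vartheta|^3$ for $|\vartheta|\leq c$. Moreover $\overline{V_i^2}=(1+O(\gamma))V^2$. Chernoff's bound with $\vartheta=\pm\tau/V$ bounds the left side of (\ref{eq:O}) by
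\[
\exp\left(-n\left[(1-O(\gamma))\tau^2/2-C\tau^3\right]+o(n)\right).
\]
We have $-\frac\alpha2\log(1-\tau^2)=\alpha\tau^2/2+O(\tau^4)$ and $\alpha\leq(1+\beta)/2<1$. So (\ref{eq:O}) holds for $\tau\leq\tau_0$, where $\tau_0>0$ depends only on $\beta$.

\emph{Large $\tau$.} Require of the draws in $\cT$ that at least $cn$ indices have $p_i=p$ and $|\d_i|\geq(C_0+1)/\tau_0$. This holds whp if $c$ is small. For $\tau\geq\tau_0$, each such index has $|\z_i\pm\tau\d_i|\geq1$. Each lies outside $S'$ independently with probability $1-p\geq1-\beta$. Thus $D\geq c'n$ except with probability $e^{-c'n}$. By (\ref{eq:ball}), the left side of (\ref{eq:O}) is at most
\[
e^{o(n)}\left(\frac{V(1-\tau^2)}{b}\right)^{bn/2}\left[(1-c'/V)_+^{bn/2}+e^{-c'n}\right]\leq e^{-c''n}(1-\tau^2)^{bn/2},
\]
since $V/b=1+O(\gamma)$. Remark 1 completes the proof.
\end{proof}

\subsection{The critical noise}

Let $\hat S$ be a support that minimizes $R_S$, so that $\hat\x$ is the least squares solution on $\hat S$. Write $a\approx a'$ if whp $a/a'=1+o_\gamma(1)$.

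\begin{theorem}\label{thm:main}
Fix $\beta\in(0,1)$, $\varepsilon\in(0,1)$ and a regular signal, and let $\gamma\downarrow0$.

(a) If $0<\sigma\leq(1-\varepsilon)\sigma_c$, then
\[
\frac{\|\y-A\hat\x\|}{\sqrt n}\approx\sigma\sqrt\gamma,\qquad\|\hat\x-\bar\x\|\approx\sigma\sqrt{\frac\beta\gamma},\qquad\bar\x^T\hat\x\approx1,\qquad\frac{|\hat S\cap T|}k\approx1 .
\]

(b) If $(1+\varepsilon)\sigma_c\leq\sigma\leq1$, then
\[
\frac{\|\y-A\hat\x\|}{\sqrt n}\approx r_*\sqrt\gamma,\qquad\|\hat\x-\bar\x\|\approx\sqrt{\frac{\beta u_\sigma}\gamma},\qquad\bar\x^T\hat\x\approx\beta,\qquad\frac{|\hat S\cap T|}k\approx\beta .
\]
\end{theorem}
\begin{proof}
Fix $\theta>0$, small in terms of $\varepsilon$ and $\beta$, and then take $\gamma$ small. Let $r\leq2r_*$ and consider the supports with $R_S^2\leq r^2\gamma n$. By (\ref{eq:small}) and Lemma \ref{lem:supp}(b), the expected number of them that are neither near nor $\theta$-generic is at most
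\[
\exp\big(n[-c_\theta+O(\gamma\log(1/\gamma))]\big).
\]
So whp there are none. By (\ref{eq:small}) and (\ref{eq:sc}), the expected number of $\theta$-generic ones is at most
\begin{equation}\label{eq:gencount}
e^{o(n)}\left(\frac{r^2}{r_*^2}\cdot\frac{u_\sigma}{u_\sigma-\theta}\right)^{\gamma n/2}.
\end{equation}

(a) Whp $R_T^2=(1+o(1))\sigma^2\gamma n$, and $\sigma\leq(1-\varepsilon)r_*$. For $r=(1-\varepsilon/2)r_*$ the quantity (\ref{eq:gencount}) tends to zero, so $\hat S$ is near. Lemma \ref{lem:supp}(a) and $R_{\hat S}\leq R_T$ give $u_{\hat S}=O(\theta)\sigma^2$. The same lemma then gives
\[
R_{\hat S}^2=(1+O(\theta))\sigma^2\gamma n,\qquad\|\hat\x-\bar\x\|^2=(1+O(\theta))\sigma^2\beta/\gamma .
\]
This error tends to zero with $\gamma$, which gives the overlap.

(b) By Corollary \ref{cor:free}, whp $R_{\hat S}^2\leq(1+\theta)r_*^2\gamma n$. Also
\[
r_*^2=\sigma_c^2+\sigma^2e^{-1-2H(\beta)/\gamma}\leq\left((1+\varepsilon)^{-2}+o_\gamma(1)\right)\sigma^2 .
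\]
Whp every near support has $R_S^2\geq(1-\theta)\sigma^2\gamma n$, so $\hat S$ is not near. It is therefore $\theta$-generic, and (\ref{eq:gencount}) shows that $R_{\hat S}^2\geq(1-O(\theta))r_*^2\gamma n$.

For $r^2=(1+\theta)r_*^2$, the expected count (\ref{eq:gencount}) is at most $e^{C\theta\gamma n}$. Since $\h_S$ is independent of $R_S$, we may multiply it by the bound on $\h_S$ in (\ref{eq:typ}), taken with tolerance $C'\sqrt\theta$ for a large $C'$. The product tends to zero. Hence whp
\[
\|\h_{\hat S}\|^2=(1+O(\sqrt\theta))\beta u_\sigma/\gamma,\qquad\bar\x^T\hat\x=1-u_{\hat S}+\bar\x^T\h_{\hat S}=\beta+O(\sqrt\theta).
\]
The term $u_{\hat S}\leq1$ in the squared error is negligible. Since $\theta$ was arbitrary, both parts follow.
\end{proof}

\subsection{Implications for the aPT curve}

Solving $\sigma=(1\pm\varepsilon)\sigma_c$ for $\alpha$ gives the low-noise aPT of (\ref{eq:ml}), for fixed $\beta$ and regular signals:
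\begin{equation}\label{eq:apt}
\alpha=\beta+\frac{H(\beta)}{\log\frac1\sigma+\frac12\log\frac{1-\beta}{e}+o(1)},\qquad\sigma\to0 .
\end{equation}
No algorithm that solves (\ref{eq:ml}) can improve on this curve, whatever its running time. The ideal noise-scaled error $\sqrt{\beta/(\alpha-\beta)}$ of \cite{Sto20,Sto24} holds all the way down to it.

Between the curve and $\alpha=\beta$, the error and both overlaps are those that (\ref{eq:ls}) gives for a uniformly random support. In particular, the ML estimate is then far worse than the zero vector.

\section{Known norm and different types of signal}

\begin{theorem}\label{thm:norm}
The decoder (\ref{eq:mls}) has the following properties, each whp.

(a) \emph{Regular signals.} Fix $\beta$ and $\varepsilon>0$, and let $\gamma$ be small. If $\sigma\leq e^{-(H(\beta)+\varepsilon)/\gamma}$, then $\|\hat\x^\circ-\bar\x\|\leq12\sigma/\gamma$. Conversely, there is an absolute $\beta_1>0$ such that, if $\beta\leq\beta_1$ and $e^{-\beta\log(1/\beta)/\gamma}\leq\sigma\leq0.1$, then $\hat\x^\circ$ vanishes on more than half of $T$.

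(b) \emph{Dense binary signals.} Let $\bar\x$ be binary and $\beta\geq0.997$. For all $\sigma>0$ and $k\leq m\leq n$, including $m=k$,
\[
\|\hat\x^\circ-\bar\x\|\leq C\min\{\sigma^{1/3},\ \sigma/\gamma\},
\]
where $C$ is absolute.

(c) \emph{Worst-case signals.} Fix $\beta$ and let $\gamma$ be small. For every signal and every $\sigma>0$, $\|\hat\x^\circ-\bar\x\|/\sigma\leq11\gamma^{-1}e^{H(\beta)/\gamma}$. For some signal and some $\sigma>0$, $\|\hat\x^\circ-\bar\x\|/\sigma\geq\frac12\gamma e^{H(\beta)/\gamma}$.
\end{theorem}

We have $H(\beta)\leq\beta\log(1/\beta)+\beta$. So as $\beta\to0$, part (a) determines the exponent of the norm-aided decoder to within a factor $1+O(1/\log(1/\beta))$. Part (b) supports the observation of \cite{Sto24} on nearly square systems, at the level of the global optimum. Theorem \ref{thm:main} shows that this behavior needs the norm, and part (c) shows that it also depends on the signal. For the ML optimum, binary signals are therefore not the hardest.

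In the proofs, $S^\circ$ denotes a support containing the nonzeros of $\hat\x^\circ$. Since $\bar\x$ is feasible in (\ref{eq:mls}), we have $R_{S^\circ}\leq\|\y-A\hat\x^\circ\|\leq\sigma\|\v\|$.

\subsection{Regular signals}

\begin{corollary}\label{cor:unit}
There is an absolute $\beta_1>0$ with the following property. Let the signal be regular, $\beta\leq\beta_1$, $0<\sigma\leq0.1$, and $\gamma$ be small. Put $\eta=e^{-(\beta\log(1/\beta)+0.01\beta)/\gamma}$. Whp there is a $k$-sparse unit vector $\tilde\x$ with $\|\y-A\tilde\x\|^2\leq2\eta^2\gamma n$.
\end{corollary}
\begin{proof}
\emph{Parameters.} Take $\gamma\leq\beta^2$, $\zeta=\gamma^2$ and $b=\beta-\gamma^3$. Write $o_\beta(1)$ for terms that vanish as $\beta\to0$, uniformly in $X$, $\sigma$ and $\gamma$. By Lemma \ref{lem:couple}(b), $Q=\mE Z^2=(1+\sigma^2+o_\beta(1))\beta$, and $Z/\sqrt Q$ is within $o_\beta(1)$ of $W$ in $L^2$.

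Let $p_i=p(\z_i)$, where $p(z)=\min\{1,|z|/M\}$ and $M$ is fixed by $\mE p(Z)=b$. Then $M/\sqrt Q\to\infty$ and $Mb=(1+o_\beta(1))\sqrt{2Q/\pi}$. Consequently
\[
\mE p(Z)^2\leq\frac Q{M^2}=\Big(\frac\pi2+o_\beta(1)\Big)b^2,\qquad
Q+V-bs^2=\mE\frac{Z^2}{p(Z)}=\frac2\pi(1+\sigma^2)+o_\beta(1).
\]
Choose $s$ so that $N=1$. For small $\beta$ this gives $bs^2\geq0.35$, $V\leq1$ and $M\leq2s$. From $H(p)\geq p\log(1/p)+p-p^2$ and Jensen's inequality,
\[
\bar H\geq b\log\frac1b-b\log\frac{\mE p(Z)^2}{b^2}+b-\mE p(Z)^2\geq\beta\log\frac1\beta+0.54\beta .
\]
The right side of (\ref{eq:C}) is at most $\frac\beta2\log\frac1{0.35}+\beta\log\frac1\beta+0.01\beta+o_\gamma(1)$. Since $\frac12\log\frac1{0.35}<0.525$, condition (\ref{eq:C}) holds. By (\ref{eq:back}) it remains to check (\ref{eq:O}).

Rescale so that $s=1$. Then $b\leq V\leq3b$, $\overline{p_i^2}\leq2b^2$ and $\|\z\|^2=O(b^2n)$. The constants in the rest of this proof are absolute.

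\emph{Small $\tau$.} We have $|\d_i|\leq2p_i$ off $S$ and $|\d_i|\leq2+|\g_i|$ on $S$. So $\mE|\d_i|^j\leq p_i(C\sqrt j)^j$ for all $j\geq1$. Since $\mE\d_i=0$, this gives $\log\mE e^{\vartheta\d_i\d_i'}\leq C\vartheta^2p_i^2$ for $|\vartheta|\leq2\tau_0$, for some absolute $\tau_0\in(0,1/2]$. For $\tau\leq\tau_0$, Chernoff's bound with $\vartheta=\pm2\tau$ bounds the left side of (\ref{eq:O}) by
\[
\exp\big(-n\tau^2(2b-8Cb^2)+o(n)\big)\leq e^{-n\alpha\tau^2+o(n)}\leq e^{o(n)}(1-\tau^2)^{m/2}.
\]

\emph{Large $\tau$.} Choose an absolute $L$ such that whp
\[
\sum_{i\in S}(2+|\g_i|)^2{\bf 1}_{2+|\g_i|>L}\leq\tau_0bn/8,
\]
and require this of the draws in $\cT$. Put $\epsilon_0=\tau_0/(8L^2)$. If $|S\cap S'|\leq\epsilon_0bn$, then for small $\beta$
\[
|\d^T\d'|\leq\|\d_{S\cap S'}\|\|\d'_{S\cap S'}\|+\|\z\|(\|\d\|+\|\d'\|)\leq\tau_0bn/4+O(b^{3/2})n\leq\tau_0Vn/2 .
\]
So $|t|\geq\tau_0$ forces $|S\cap S'|>\epsilon_0bn$. Since $\mE|S\cap S'|\leq2b^2n$, this has probability at most $(2eb/\epsilon_0)^{\epsilon_0bn}$. By (\ref{eq:ball}), for $\tau\geq\tau_0$ and small $\beta$, the left side of (\ref{eq:O}) is at most
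\[
e^{o(n)}(2eb/\epsilon_0)^{\epsilon_0bn}\big(3(1-\tau^2)\big)^{bn/2}\leq e^{-bn}(1-\tau^2)^{bn/2}.
\]
Remark 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}(a)]
For the first claim, Lemma \ref{lem:stab} with $F=H(\beta)$ bounds the error by $11\gamma^{-1}e^{-\varepsilon/\gamma}$. Since $u_{S^\circ}$ is at most the squared error, Lemma \ref{lem:supp}(b) shows that $S^\circ$ is near. Now apply Lemma \ref{lem:stab} to the near supports, with $F=2H(\gamma^2)$.

For the converse, Corollary \ref{cor:unit} gives $R_{S^\circ}^2\leq2\eta^2\gamma n$. Since $\eta/\sigma\leq e^{-0.01\beta/\gamma}$, Lemma \ref{lem:supp}(a) shows that $S^\circ$ is not near. By (\ref{eq:small}) and Lemma \ref{lem:supp}(b), any fixed support that is not near has so small a residual with probability at most $e^{-n\beta\log(1/\beta)}$. There are at most $2^k(2en/k)^{k/2}$ supports with $\rho_S\leq1/2$. After decreasing $\beta_1$ if necessary, a union bound gives $\rho_{S^\circ}>1/2$.
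\end{proof}

\subsection{Dense binary signals}

The norm constraint confines the error on a support $S$ to a cone. The kernel of $A$ meets this cone with probability at most about $e^{-k\sqrt{u_S}/2}$. When $\beta$ is close to one, this outweighs the number of supports. The next lemma is a version of this estimate that tolerates noise.

\begin{lemma}\label{lem:cone}
Let $\g\in\mR^k$ and $J\in\mR^{k\times k}$ be independent and standard Gaussian. Fix $\kappa_0>0$. Uniformly over $\kappa\in[\kappa_0,0.055]$,
\[
\mP\left(\exists\,\h:\ \|\h\|^2\leq1/\kappa,\ \|\g+J\h\|^2\leq10^{-6}\kappa k\right)\leq e^{-0.47\kappa k+o(k)}.
\]
\end{lemma}
\begin{proof}
Put $\mu=10^{-4}\kappa^2$ and $\Gamma=(JJ^T/k+\mu I)^{-1}$. We have $\min_\h(\|\g+J\h\|^2+\mu k\|\h\|^2)=\mu\,\g^T\Gamma\g$. So the event implies $\g^T\Gamma\g\leq1.01k/\kappa$. By Markov's inequality its probability is at most
\[
e^{1.01\kappa k/2}\,\mE e^{-\kappa^2\g^T\Gamma\g/2}=e^{1.01\kappa k/2}\,\mE e^{-\Phi/2},\qquad\Phi=\log\det(I+\kappa^2\Gamma).
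\]
The function $\Phi$ is a sum of a Lipschitz function over the singular values of $J/\sqrt k$. It is therefore $O(1)$-Lipschitz in the Frobenius norm of $J$, and Gaussian concentration gives $\mE e^{-\Phi/2}\leq e^{-\mE\Phi/2+O(1)}$. By the Marchenko--Pastur law,
\[
\frac{\mE\Phi}k\to\int_\mu^{\mu+\kappa^2}\frac{\sqrt{1+4/x}-1}2\,dx\geq2\kappa-2\sqrt\mu-\frac{\kappa^2}2\geq1.95\kappa .
\]
Finally, $(1.01-1.95)/2=-0.47$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}(b)]
For a binary signal, $u_S=\rho_S\leq\ell\triangleq(n-k)/k$, and $\ell\leq0.00302$ for large $n$. The number of supports with $u_S=u$ is
\begin{equation}\label{eq:count}
\binom k{uk}\binom{n-k}{uk}\leq\exp\left(ku\log\frac eu+ku\log\frac{e\ell}u\right)\leq e^{0.45k\sqrt u}.
\end{equation}
Here we used $\sqrt u\log(e/u)\leq0.374$ and $\sqrt u\log(e\ell/u)\leq2\sqrt{\ell/e}\leq0.067$.

Write $\Delta=\hat\x^\circ-\bar\x$, $u=u_{S^\circ}$ and $q=\sqrt u+\|\Delta\|^2/2$. We claim that $q\leq C\sigma^{2/3}$. Put $\kappa_0=210\sigma^{2/3}$. Since $q\leq3$, we may assume that $\kappa_0\leq0.055$.

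For each support $S$, let $\kappa_S=\max\{\sqrt{u_S},\kappa_0\}\leq0.055$. Let $\a_S\in E_S$ be the unit vector along $\bar\x+\bar\x_{S^c}/\sqrt{u_S}$, with $\a_T=\bar\x$. Apply Lemma \ref{lem:cone} with $\kappa=\kappa_S$ to the first $k$ rows of $A$. Take $\g$ to be the image of $\a_S$, and $J$ the restriction to a $k$-dimensional subspace of $\a_S^\perp$ that contains $E_S\cap\a_S^\perp$. By (\ref{eq:count}), the probability that the lemma's event occurs for some $S$ is at most $(k+1)e^{-0.02\kappa_0k+o(k)}\to0$.

Suppose that $q\geq5\kappa_0$, and write $\a=\a_{S^\circ}$ and $\kappa=\kappa_{S^\circ}$. Both $\bar\x$ and $\hat\x^\circ$ are unit vectors, so $\bar\x^T\Delta=-\|\Delta\|^2/2$. Also $\Delta=-\bar\x$ off $S^\circ$. Hence $|\a^T\Delta|\geq q/\sqrt{2+2\sqrt u}$. Write $\Delta=(\a^T\Delta)(\a+\h)$ with $\h\in E_{S^\circ}\cap\a^\perp$. Using $q^2\geq2\sqrt u\|\Delta\|^2$ and $\|\Delta\|^2\leq2q$, we get
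\[
\|\h\|^2\leq\frac{(2+2\sqrt u)\|\Delta\|^2}{q^2}-1\leq\min\left\{\frac1{\sqrt u},\frac5q\right\}\leq\frac1\kappa .
\]
Moreover $\|A\Delta\|\leq2\sigma\|\v\|$ and $q\geq\kappa\geq\kappa_0$. So whp
\[
\|A(\a+\h)\|^2\leq9\sigma^2k/\kappa^2\leq10^{-6}\kappa k .
\]
This is the excluded event, and the claim follows.

The claim gives $\|\Delta\|\leq C\sigma^{1/3}$ and $\sqrt u\leq C\sigma^{2/3}$. If $\sigma^{2/3}\geq\gamma$, then $\sigma^{1/3}\leq\sigma/\gamma$ and we are done. Otherwise $\sqrt u\leq C\gamma$. By (\ref{eq:count}), $S^\circ$ then lies in a deterministic family of at most $e^{C\gamma n+o(n)}$ supports, and Lemma \ref{lem:stab} gives $\|\Delta\|\leq C'\sigma/\gamma$.
\end{proof}

\subsection{Worst-case signals}

One large entry can absorb the norm constraint.

\begin{proof}[Proof of Theorem \ref{thm:norm}(c)]
The upper bound is Lemma \ref{lem:stab} with $F=H(\beta)$. For the lower bound, let $\bar\x'\in\mR^{n-1}$ be a binary unit vector with $k-1$ nonzeros, and set
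\[
\bar\x=\big(\sqrt{1-\gamma^4},\ \gamma^2\bar\x'\big),\qquad\sigma=2\gamma^2\sigma_c,\qquad N_0=\beta(1-\beta)/\gamma,\qquad x_1=\sqrt{1-\gamma^4N_0}.
\]
Write $A=[A_1\ A']$, where $A_1$ is the first column. Then $(\y-x_1A_1)/\gamma^2=A'\bar\x'+\sigma'\v'$. Here $\v'$ is standard Gaussian and independent of $A'$, and
\[
\sigma'^2=\gamma^{-4}\left(\sigma^2+(\sqrt{1-\gamma^4}-x_1)^2\right)=O(\gamma^2).
\]
Apply Corollary \ref{cor:free} to this smaller system. It gives a $(k-1)$-sparse $\tilde\x$ with $\|\tilde\x\|^2=N_0$ and squared residual at most $(1+o_\gamma(1))\sigma_c^2\gamma n$.

The vector $(x_1,\gamma^2\tilde\x)$ is feasible in (\ref{eq:mls}), and its squared residual is at most $(\frac14+o_\gamma(1))\sigma^2\gamma n$. By Lemma \ref{lem:supp}(a), $S^\circ$ is not near. So $\hat\x^\circ$ misses more than $\gamma^2k$ entries of $\bar\x$, each with square at least $\gamma^4/k$. Therefore $\|\hat\x^\circ-\bar\x\|/\sigma\geq\gamma/(2\sigma_c)\geq\frac12\gamma e^{H(\beta)/\gamma}$.
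\end{proof}

\section{Conclusion}

For Gaussian matrices, regular signals and fixed $\beta$, we located the transition of $\ell_0$ ML decoding near $\alpha=\beta$ to within a factor $1+o(1)$ in the noise level. The result is the closed form (\ref{eq:apt}), and it shows that the union bound is tight at this precision. Knowing the norm changes the exponent only slightly for very sparse regular signals, and not at all in the worst case. It removes the exponential barrier for sufficiently dense binary signals.

The results concern global minimizers and make no claim about descending algorithms. The sharp statements are asymptotic as $\gamma\downarrow0$, so they do not test the numerical values of \cite{Sto24} at its particular noise level. For the norm-aided decoder with binary signals, we have not determined the exact exponent or the sparsity at which it vanishes. The constant $0.997$ is not optimized.

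\end{document}
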